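# Consistency of Data-driven Histograms with No Complexity Condition on Convex Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lugosi and Nobel proved that a histogram built on a data-dependent partition is strongly consistent if the cells shrink, their number is $o(n)$, and the growth function of the family of possible partitions is subexponential. We show that the last condition is needed only for cells that are not convex. In particular, in every dimension and for every density, any rule that produces $o(n)$ shrinking convex cells gives a strongly $L_1$-consistent estimate. The cells may be arbitrarily elongated and may have any number of faces. The order $o(n)$ is best possible.

The same holds for classification with label-dependent partitions when the measurement vector has a density, or is a mixture of distributions with densities on affine subspaces. In dimension four and higher, we show that some such assumption is necessary.

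The proofs rest on a uniform deviation inequality for unions of $k$ disjoint convex sets, whose rate depends only on $k/n$. Applications are given to hyperplane trees and to clustering-based density estimates.

*AMS subject classifications:* Primary 62G07; Secondary 62H30, 52C17.

*Key words:* Data-dependent partitions, convex packings, bracketing entropy, Kleitman–Winston method, tree classifiers.

## 1 Introduction

A histogram whose cells are chosen from the data can adapt to the underlying distribution, but it can also adapt to accidental features of the sample. For partitions fixed in advance this difficulty does not arise, and Abou-Jaoude (1976) characterized $L_1$-consistency. Roughly, the cells must become small and their number must be negligible compared with the sample size $n$. Two similar conditions suffice in classification when the partition ignores the labels (Devroye, Györfi and Lugosi (1996), Theorem 6.1).

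When the partition may use all the data, general consistency theorems contain a further hypothesis that limits the choice of cells. Breiman, Friedman, Olshen and Stone (1984) take cells from a fixed Vapnik–Chervonenkis class and require $k_n$ points per cell, with $k_n/\log n\to\infty$. Zhao, Krishnaiah and Chen (1990) work with rectangles. Lugosi and Nobel (1996) allow cells of any shape, provided that the partitions available to the rule divide $n$ points in only $e^{o(n)}$ ways. Nobel (1996) extended this approach to regression.

Later work has given sharper results for particular constructions. Examples are penalized dyadic histograms (Klemelä (2009)), Voronoi partitions generated by an auxiliary sample (Györfi and Weiss (2021)), and other partitions built independently of the responses (Bettinger, Portier and Saumard (2026)). To our knowledge, the theorems of Lugosi and Nobel remain the most general ones for unrestricted data-dependent rules.

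For hyperplane trees and Voronoi partitions, their growth condition allows $o(n/\log n)$ cells. Better counting cannot improve this order. In dimension $d\ge4$, the classifiers based on $k$ such cells have Vapnik–Chervonenkis dimension of order $k\log k$ (Csikós, Mustafa and Kupavskii (2019), Anthony (2026)).

This paper shows that, in the presence of a density, convex cells need no growth condition at all. The reason is geometric. Describing one convex set of volume $1/k$ in the unit cube to a fixed relative accuracy takes of order $\log k$ bits. We prove that $k$ *disjoint* convex sets can be described together with $O(k)$ bits, however thin they are.

Section 2 establishes this fact and the resulting deviation inequality. Section 3 states the conditions placed on a partitioning scheme. Sections 4 and 5 contain the consistency theorems for density estimation and classification, which include those of Lugosi and Nobel as special cases. Section 6 gives applications, including a natural scheme that violates their growth condition, and a counterexample for singular distributions.

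## 2 A Deviation Inequality for Disjoint Convex Sets

Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, let $Q=[0,1]^d$, and let $B$ be the closed Euclidean unit ball. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Put
$$p=2d(d+1),\qquad s=\tfrac12\max\{1,d-1\}.$$

To treat labeled and unlabeled data together, let $(X_1,\xi_1),(X_2,\xi_2),\dots$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, with $X_i\sim\mu$. Call $X_i$ *marked* if $\xi_i=1$, and set
$$\nu(A)=\mathbb P\{X_1\in A,\ \xi_1=1\},\qquad \nu_n(A)=\frac1n\sum_{i=1}^n\xi_i\mathbf 1\{X_i\in A\}.$$
Let $\mathcal U_k$ be the class of unions of at most $k$ pairwise disjoint convex Borel sets, and define
$$D_n(k)=\sup_{U\in\mathcal U_k}|\nu_n(U)-\nu(U)|.$$
Separating positive and negative terms shows that, for disjoint convex Borel sets $K_1,\dots,K_k$,
$$\sum_{j=1}^k|\nu_n(K_j)-\nu(K_j)|\le 2D_n(k).\tag{1}$$

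**Remark:** Probabilities and expectations of suprema in this section are outer ones. Every bound is proved by comparison with a measurable random variable.

**Lemma 1** *Suppose that $\nu(A)\le b\lambda(A\cap Q)$ for all Borel sets $A$, where $b\ge1$. Let $1\le k\le n$ and $\theta=k/n$.*

*(i) For every $\delta\in(0,1]$ and $\epsilon>0$,*
$$\mathbb P\Big\{D_n(k)>2\epsilon+C\Big(b\delta+\theta\log\frac{eb}{\theta}\Big)\Big\}\le 2e^{Ck\delta^{-s}-2n\epsilon^2}+e^{-n\epsilon}.$$

*(ii) For a constant $C_b$ depending only on $d$ and $b$,*
$$\mathbb E D_n(k)\le C_b\begin{cases}\theta^{1/2}&\text{if } d\le2,\\ \theta^{1/2}\log(e/\theta)&\text{if } d=3,\\ \theta^{2/(d+1)}&\text{if } d\ge4.\end{cases}$$

*(iii) If $\nu$ is the uniform distribution on $Q$, then $\mathbb ED_n(k)\ge c\max\{\theta^{1/2},\theta^{2/(d+1)}\}$. Thus (ii) has the exact order for $d\ne3$.*

**Remark:** The case $k=1$ is classical; see Ranga Rao (1962), Stute (1977) and Dudley (1982). The point of the lemma is that $k$ disjoint sets with $n$ observations obey the bound for one set with $n/k$ observations. No factor $\log k$ appears.

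We use two known results, due to John (1948) and Bronshtein (1976) respectively.

**Lemma A** *If $K\subset\mathbb R^d$ is compact and convex with nonempty interior, then $T(B)\subseteq K\subseteq T(dB)$ for some invertible affine map $T$.*

**Lemma B** *For $\delta\in(0,1]$, the nonempty compact convex subsets of $3dB$ have a $\delta$-net in the Hausdorff metric with at most $\exp(C\delta^{-s})$ elements.*

For $d=1$ Lemma B is elementary. The proof of Lemma 1 requires four propositions. The first is a weighted form of the method of Kleitman and Winston (1982) for counting independent sets; see Samotij (2015) for a survey.

**Proposition 1** *Let $G$ be a finite graph and let $\beta:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. Suppose that every nonempty vertex set $U$ contains a vertex whose closed neighborhood has at least $\beta(|U|)$ elements in $U$. Then, for $t\ge0$,*
$$\sum_{I\ \mathrm{independent}}t^{|I|}\le\exp\Big(\sum_{u=1}^{|G|}\frac{\log(1+t\beta(u))}{\beta(u)}\Big).$$

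**Proof:** The sequence $a(u)=\log(1+t\beta(u))/\beta(u)$ is nonincreasing. Put $\Phi(u)=a(1)+\dots+a(u)$, and let $Z(U)$ be the sum of $t^{|I|}$ over independent subsets of $U$. We show by induction that $Z(U)\le e^{\Phi(|U|)}$. This is clear for $U=\emptyset$.

Let $|U|=u\ge1$, write $\beta=\beta(u)$, and choose $v\in U$ whose closed neighborhood $N$ in $U$ has at least $\beta$ elements. Then
$$Z(U)=Z(U\setminus\{v\})+tZ(U\setminus N),\qquad \Phi(u)-\Phi(u-|N|)\ge\beta a(u).$$
With $z=(1+t\beta)^{-1}$, the induction hypothesis gives
$$e^{-\Phi(u)}Z(U)\le z^{1/\beta}+tz=z^{1/\beta}+\frac{1-z}{\beta}\le1.$$
The last step uses the concavity of $z\mapsto z^{1/\beta}$. □

The next proposition is the main step. For an invertible affine map $V$, write $w(V)=\lambda(V(B))$ and call $V^\circ=V(\frac12B)$ the *core* of $V$. A finite set of such maps is *admissible* if their cores are pairwise disjoint. Let $\mathcal W=\{1,\frac12,\frac14,\dots\}$. The second-moment estimate of overlaps in the proof is in the spirit of Córdoba (1977).

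**Proposition 2** *There is a countable set $\mathcal V$ of invertible affine maps, each with $w(V)\in\mathcal W$, that has the following properties.*

*(i) For every convex $K\subseteq Q$ of positive volume, some $V\in\mathcal V$ satisfies*
$$V^\circ\subseteq K\subseteq V(3dB),\qquad w(V)\le\lambda(K)\le(3d)^dw(V).$$

*(ii) For every function $t:\mathcal W\to[0,\infty)$,*
$$\sum_{I\subseteq\mathcal V\ \mathrm{admissible}}\ \prod_{V\in I}t(w(V))\le\exp\Big(C\sum_{w\in\mathcal W}\frac{t(w)^{1/p}}{w}\Big).\tag{2}$$

**Proof:** The affine maps of $\mathbb R^d$ form a vector space of dimension $p/2$, which we norm by $\|S\|=\max_{x\in B}|Sx|$. The linear part of $S$ has operator norm at most $\|S\|$.

Fix $w\in\mathcal W$. Let $\mathcal T_w$ consist of the affine maps $T$ with $T(B)\subseteq Q$ and $w(T)=w$. Say that $T,V\in\mathcal T_w$ are *close* if
$$\|T^{-1}V-\mathrm{Id}\|\le\tfrac14\quad\text{and}\quad\|V^{-1}T-\mathrm{Id}\|\le\tfrac14 .$$
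A subset of $\mathcal T_w$ is *separated* if no two distinct members are close. The core of each member of $\mathcal T_w$ has volume $v=2^{-d}w$.

*Step 1: few cores overlap a given core substantially.* Let $V$ belong to a separated set $U$, and let $\eta\in(0,1]$. We claim that
$$\#\{W\in U:\lambda(V^\circ\cap W^\circ)\ge\eta v\}\le(C/\eta)^p.\tag{3}$$
For such a $W$, the map $S=V^{-1}W$ preserves volume and
$$\lambda(B\cap S(B))\ge\eta2^{-d}\lambda(B).$$
Let $L$ be the linear part of $S$, and $\sigma$ its least singular value. The set $S(B)$ lies in a slab of width $2\sigma$, so the left side is at most $2^d\sigma$. Hence $\|L^{-1}\|\le r$, where $r=4^d/(\eta\lambda(B))\ge1$. The same argument applied to $S^{-1}$ gives $\|L\|\le r$. Since $S(B)$ meets $B$, it follows that $\|S\|\le1+2r\le3r$.

Let $W'\ne W$ be another map counted in (3), and put $S'=V^{-1}W'$. Then
$$W^{-1}W'-\mathrm{Id}=L^{-1}(S'-S),$$
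and a similar identity holds with the roles reversed. As $W$ and $W'$ are not close, $\|S-S'\|>1/(4r)$. By comparison of volumes, a ball of radius $3r$ in a normed space of dimension $p/2$ contains at most $(1+24r^2)^{p/2}\le(5r)^p$ points with this separation. This proves (3).

*Step 2: some core meets many others.* Let $U$ be a separated set with $u$ elements, $1\le u<\infty$. Since all cores lie in $Q$, the Cauchy–Schwarz inequality gives
$$(uv)^2=\Big(\int_Q\sum_{V\in U}\mathbf 1_{V^\circ}\Big)^2\le\sum_{V,W\in U}\lambda(V^\circ\cap W^\circ).$$
Thus some $V\in U$ has $\sum_{W\in U}\lambda(V^\circ\cap W^\circ)/v\ge uv$. Let $m$ be the number of $W\in U$, including $V$, whose cores meet $V^\circ$. List the corresponding ratios $\lambda(V^\circ\cap W^\circ)/v$ as $\eta_1\ge\dots\ge\eta_m$. By (3), $\eta_i\le Ci^{-1/p}$, so $uv\le Cm^{1-1/p}$. In other words,
$$m\ge(c_0uw)^{\alpha},\qquad\alpha=\frac p{p-1}>1,\tag{4}$$
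where $c_0>0$ depends only on $d$.

Since $m\le u$, inequality (4) bounds the size of separated sets. We may therefore choose a finite maximal separated set $\mathcal V_w\subseteq\mathcal T_w$. Put $\mathcal V=\bigcup_w\mathcal V_w$.

*Step 3: proof of (ii).* Join two members of $\mathcal V_w$ by an edge when their cores meet. By (4), Proposition 1 applies with $\beta(u)=\max\{1,(c_0uw)^\alpha\}$. For $t>0$ the function $y\mapsto\log(1+ty)/y$ is decreasing, and so
$$\log\sum_{I\subseteq\mathcal V_w\ \mathrm{admissible}}t^{|I|}\le\int_0^\infty\frac{\log(1+t(c_0wx)^\alpha)}{(c_0wx)^\alpha}\,dx=\frac{t^{1/p}}{c_0w}\int_0^\infty\frac{\log(1+z^\alpha)}{z^\alpha}\,dz .$$
The last integral is finite because $\alpha>1$. An admissible subset of $\mathcal V$ meets each $\mathcal V_w$ in an admissible set, so multiplying these bounds over $w$ gives (2).

*Step 4: proof of (i).* Apply Lemma A to the closure $\overline K$. Shrink the inner ellipsoid about its center, by a factor in $(2^{-1/d},1]$, until its volume is some $w\in\mathcal W$. This gives $T\in\mathcal T_w$ with $T(B)\subseteq\overline K\subseteq T(2dB)$. In particular $w\le\lambda(K)$.

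By maximality, some $V\in\mathcal V_w$ is close to $T$. Then $V^\circ\subseteq T(\frac34B)\subseteq\operatorname{int}\overline K\subseteq K$. For $|x|\le2d$ we have $|V^{-1}Tx|\le2d+\frac d2+\frac14\le3d$. Hence $K\subseteq V(3dB)$, which also gives the upper bound on $\lambda(K)$. □

We now use (2) with two different weights, one for sets of large volume and one for sets of small volume. A *bracket of size $\delta$* is a pair of Borel sets $U^-\subseteq U^+$ with $\lambda(U^+\setminus U^-)\le\delta$. It *contains* $U$ if $U^-\subseteq U\subseteq U^+$.

**Proposition 3** *Let $\delta\in(0,1]$. Consider the unions of at most $k$ disjoint convex subsets of $Q$, each of volume at least $\delta/k$. They are covered by at most $\exp(Ck\delta^{-s})$ brackets of size $\delta$, consisting of subsets of $Q$.*

**Proof:** First consider a single nonempty convex set $K\subseteq3dB$. If $G$ is compact, convex and within Hausdorff distance $\rho\le1$ of $\overline K$, comparison of support functions gives
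$$\{x:x+2\rho B\subseteq G\}\subseteq\operatorname{int}\overline K\subseteq K\subseteq G+\rho B.$$
The outer and inner sets differ in volume by at most $C\rho$, because convex subsets of a fixed ball have uniformly bounded surface area. By Lemma B, the convex subsets of $3dB$ are thus covered by $\exp(C\delta^{-s})$ brackets of size $\delta\lambda(B)$.

Now let $K_1,\dots,K_m$, $m\le k$, be as in the statement, and choose $V_j$ for $K_j$ by Proposition 2(i). These maps are distinct and form an admissible set. Moreover $w(V_j)\ge w_0:=(3d)^{-d}\delta/k$. Apply (2) with $t(w)=\delta^p\mathbf 1\{w\ge w_0\}$. Each admissible set just obtained has weight at least $\delta^{pk}$, and $\sum_{w\ge w_0}\delta/w\le Ck$. So at most $\delta^{-pk}e^{Ck}$ admissible sets arise.

For each $j$, choose one of the above brackets containing $V_j^{-1}(K_j)$. Its image under $V_j$ contains $K_j$ and has size $\delta w(V_j)\le\delta\lambda(K_j)$. Taking unions over $j$ and intersecting with $Q$ gives a bracket of size $\delta$ containing $\bigcup_jK_j$. The number of brackets produced is at most
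$$\delta^{-pk}e^{Ck}\exp(Ck\delta^{-s})\le\exp(C'k\delta^{-s}).\qquad\square$$

Sets of smaller volume are handled by bounding directly the number of observations they can hold.

**Proposition 4** *Assume the hypotheses of Lemma 1 and let $\delta\in(0,1]$. Let $N_\delta$ be the largest number of marked points among $X_1,\dots,X_n$ in a union of at most $k$ disjoint convex subsets of $Q$, each of volume less than $\delta/k$. Then*
$$\log\mathbb Ee^{N_\delta}\le Cn\Big(b\delta+\theta\log\frac{eb}\theta\Big).$$

**Proof:** Let $\mathcal I$ be the collection of admissible sets $I\subseteq\mathcal V$ with $|I|\le k$ and $w(V)\le\delta/k$ for all $V\in I$. Define
$$\Psi=\sum_{I\in\mathcal I}\ \sum_{(J_V)_{V\in I}}\ \prod_{V\in I}\ \prod_{i\in J_V}\big(e\,\xi_i\mathbf 1\{X_i\in V(3dB)\}\big).$$
The inner sum runs over families of disjoint sets $J_V\subseteq\{1,\dots,n\}$ with $|J_V|\ge2p$. The empty set $I$ contributes 1.

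Consider a union attaining $N_\delta$. Its members with fewer than $2p$ marked points hold at most $2pk$ marked points in all. Almost surely no hyperplane contains $d+1$ marked points, so each remaining member has positive volume. Assign to it a map $V$ by Proposition 2(i), and let $J_V$ index its marked points. The resulting term of $\Psi$ shows that $e^{N_\delta-2pk}\le\Psi$ almost surely.

Put $c_1=e(3d)^d$ and $x_V=c_1bn\,w(V)$. The sets $J_V$ are disjoint, so independence gives
$$\mathbb E\Psi\le\sum_{I\in\mathcal I}\prod_{V\in I}\sum_{m\ge2p}\frac{x_V^m}{m!}\le\sum_{I\in\mathcal I}\prod_{V\in I}x_V^{2p}e^{x_V}.$$
For $I\in\mathcal I$ we have $\sum_{V\in I}x_V\le c_1bn\delta$. Also $x_V=(c_1b/\theta)\,k\,w(V)$, with $c_1b/\theta\ge1$. Therefore
$$\mathbb E\Psi\le e^{c_1bn\delta}\Big(\frac{c_1b}\theta\Big)^{2pk}\sum_{I\in\mathcal I}\prod_{V\in I}\big(k\,w(V)\big)^{2p}.$$
By (2) with $t(w)=(kw)^{2p}\mathbf 1\{w\le1/k\}$, the last sum is at most $\exp(C\sum_{w\le1/k}k^2w)\le e^{2Ck}$. □

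**Proof of Lemma 1:** Almost surely all marked points lie in $Q$, so it suffices to consider $U\in\mathcal U_k$ with $U\subseteq Q$.

(i) Split the convex sets forming $U$ according to whether their volume is at least $\delta/k$. The union of the large ones lies in a bracket $(U^-,U^+)$ from Proposition 3. The union of the small ones has $\nu$-measure at most $b\delta$ and $\nu_n$-measure at most $N_\delta/n$. Hence
$$|\nu_n(U)-\nu(U)|\le\max_\pm|\nu_n(U^\pm)-\nu(U^\pm)|+2b\delta+\frac{N_\delta}n.\tag{5}$$
Apply Hoeffding's inequality and a union bound to the first term. Apply Proposition 4 and Markov's inequality to the last term.

(ii) We chain the brackets. Let $\delta_j=2^{-j}$, and let $J\ge0$ be the least integer with $\delta_J\le\theta^{1/(1+s)}$. Let $U_j^\pm$ be the bracket assigned to $U$ in (i) when $\delta=\delta_j$, and put $U_{-1}^\pm=\emptyset$. Then $\lambda(U\triangle U_j^\pm)\le2\delta_j$ for $j\ge0$. Consequently the functions
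$$(x,\xi)\mapsto\xi\big(\mathbf 1_{U_j^\pm}(x)-\mathbf 1_{U_{j-1}^\pm}(x)\big)$$
are bounded by 1 in absolute value and have second moment at most $6b\delta_j$. As $U$ varies, there are at most $\exp(Ck\delta_j^{-s})$ of them.

For $m$ functions bounded by 1 with second moments at most $\sigma^2$, Bernstein's inequality bounds the expected maximal deviation of the sample means by $C(\sigma\sqrt{\log(2m)/n}+\log(2m)/n)$. Use (5) with $\delta=\delta_J$, telescope over $j$, and bound $\mathbb EN_{\delta_J}$ by Proposition 4 and Jensen's inequality. This gives
$$\mathbb ED_n(k)\le C_b\Big(\delta_J+\theta\log\frac e\theta+\sum_{j=0}^J\big(\theta^{1/2}\delta_j^{(1-s)/2}+\theta\delta_j^{-s}\big)\Big).$$
Both $\delta_J$ and $\sum_j\theta\delta_j^{-s}$ are $O(\theta^{1/(1+s)})$. The remaining sum is $O(\theta^{1/2})$ if $s<1$, is $O(\theta^{1/2}\log(e/\theta))$ if $s=1$, and is $O(\theta^{1/(1+s)})$ if $s>1$. This proves (ii).

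(iii) Let $r=\lfloor k^{1/d}\rfloor$ and place $r^d$ disjoint balls of radius $1/(4r)$ in $Q$. Note that $2^{-d}k\le r^d\le k$. The number $Z$ of observations in one ball is binomial, with variance $\sigma^2\ge cn/k\ge c$ and fourth central moment at most $3\sigma^4+\sigma^2$. By Hölder's inequality,
$$\mathbb E|Z-\mathbb EZ|\ge\sigma^3(3\sigma^4+\sigma^2)^{-1/2}\ge c\sigma.\tag{6}$$
Summing over the balls and using (1) gives $\mathbb ED_n(k)\ge c\theta^{1/2}$. This suffices for $d\le3$.

For $d\ge4$ we use the cap construction of Schmidt (1975) in each ball. Let $h=\theta^{1/(d+1)}$, and choose at least $ch^{1-d}$ unit vectors $u$ at mutual distance at least $h$. The caps $\{x\in B:\langle x,u\rangle>1-h^2/8\}$ are disjoint and have volume of order $h^{d+1}=\theta$. Their scaled copies in the small balls have volume of order $1/n$, and at most $1/2$. Each copy is therefore empty of observations with probability at least $c$.

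Removing all empty caps leaves each ball convex and does not change its empirical measure. Thus $2D_n(k)$ is at least the total volume of the empty caps. The expectation of this volume is at least $ckh^{1-d}/n=c\theta^{2/(d+1)}$. □

The boundedness assumptions can be removed if no rate is required. Call $\mu$ *piecewise absolutely continuous* if it is carried by countably many disjoint Borel sets $S_i$ with the following property: $S_i$ lies in an affine subspace $F_i$, and the restriction of $\mu$ to $S_i$ has a density with respect to Lebesgue measure on $F_i$. Subspaces of dimension zero are allowed. This class contains all distributions with a density, all discrete distributions, and the usual models with both discrete and continuous coordinates.

**Corollary 1** *If $\mu$ is piecewise absolutely continuous, then with probability one*
$$\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}D_n(\lceil\kappa n\rceil)=0.$$

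**Proof:** First suppose that $\nu$ is as in Lemma 1. Given $\epsilon>0$, choose $\delta$ with $Cb\delta<\epsilon$. Then choose $\kappa$ with $C\kappa\delta^{-s}<\epsilon^2$ and $C\kappa\log(eb/\kappa)<\epsilon$. Part (i) and the Borel–Cantelli lemma give $\limsup_nD_n(\lceil\kappa n\rceil)\le4\epsilon$ almost surely.

In general, choose finitely many bounded Borel sets $S_i'\subseteq S_i$, of total $\mu$-measure at least $1-\epsilon$, on which the respective densities are bounded. Disjoint convex sets meet $F_i$ in disjoint convex sets. So the first case applies within $F_i$, after an affine change of coordinates, to the marks $\xi_j\mathbf 1\{X_j\in S_i'\}$. If $F_i$ is a point, use the strong law instead. By the strong law, the complement of $\bigcup_iS_i'$ contributes at most $2\epsilon$ to the upper limit. Let $\epsilon\downarrow0$ along a sequence. □

## 3 Partitioning Schemes and Their Subdivisions

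Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\{1,\dots,M\}$, with $X\sim\mu$. In density estimation there are no labels, and we take $M=1$. Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$. Write $\nu^y$ and $\nu_n^y$ for the measures of Section 2 with marks $\xi_i=\mathbf 1\{Y_i=y\}$.

A *partition* is a finite or countable collection of disjoint Borel cells covering $\mathbb R^d$. A *partitioning scheme* assigns a partition $\pi_n$ to the first $n$ observations, for each $n$. We write $\pi_n[x]$ for the cell containing $x$, and $\mathcal A_n$ for the family of all possible values of $\pi_n$. The *growth function* $\Delta_n^*(\mathcal F)$ of a family $\mathcal F$ of partitions is the largest number of different partitions that its members induce on a set of $n$ points. Apart from a shrinking-cell condition, Lugosi and Nobel assume that
$$n^{-1}\sup_{\pi\in\mathcal A_n}|\pi|\to0\qquad\text{and}\qquad n^{-1}\log\Delta_n^*(\mathcal A_n)\to0.\tag{7}$$

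By a *subdivision* of $\pi_n$ we mean a finite collection $\tau_n$ of disjoint Borel sets, each contained in a cell of $\pi_n$. Their union $[\tau_n]$ need not be all of $\mathbb R^d$. Subdivisions are used only in the analysis, and may depend on the data and on $\mu$ in any way. We replace (7) by the requirement that, with probability one, there exist subdivisions $\tau_n$ satisfying the following conditions.

**(a)** $|\tau_n|/n\to0$ and $\max\{\mu([\tau_n]),\mu_n([\tau_n])\}\to1$.

**(b)** The *nonconvex* members of $\tau_n$ are cells of a single partition in $\mathcal F_n$, where $\mathcal F_1,\mathcal F_2,\dots$ are non-random families with $n^{-1}\log\Delta_n^*(\mathcal F_n)\to0$.

Condition (b) is vacuous when the members of $\tau_n$ are convex. Let **(b°)** be the stronger condition obtained by deleting the word "nonconvex". Taking $\tau_n=\pi_n$ and $\mathcal F_n=\mathcal A_n$ shows that (7) implies (a) and (b°).

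**Remark:** The errors of the estimates and the other quantities attached to $\pi_n$ are assumed measurable. We also assume that, for each $k$, the class of unions of at most $k$ cells of a member of $\mathcal F_n$ has a countable subclass that is sequentially dense for pointwise convergence. This follows from the measurability convention of Lugosi and Nobel.

The estimation error in both problems is controlled by
$$\Gamma_n=\sum_{y=1}^M\sum_{A\in\pi_n}|\nu_n^y(A)-\nu^y(A)|.$$

**Lemma 2** *Assume (a). Assume also either (b) with $\mu$ piecewise absolutely continuous, or (b°) with $\mu$ arbitrary. Then $\Gamma_n\to0$ and $\mu([\tau_n])\to1$ with probability one.*

**Proof:** Fix $y$. Let $D_n'(k)$ be the supremum of $|\nu_n^y(U)-\nu^y(U)|$ over unions $U$ of at most $k$ cells of a partition in $\mathcal F_n$. For $k\le n$, the shatter coefficients of the sets $U\times\{y\}$ satisfy
$$\mathsf S_n\le\Delta_n^*(\mathcal F_n)(en/k)^k,\qquad \mathsf S_{2n}\le\mathsf S_n^2.$$
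The inequality of Vapnik and Chervonenkis (1971) states that $\mathbb P\{D_n'(k)>\epsilon\}\le4\mathsf S_{2n}e^{-n\epsilon^2/8}$. For $k=\lceil\kappa n\rceil$ this bound is summable whenever $2\kappa\log(e/\kappa)<\epsilon^2/8$. So the conclusion of Corollary 1 holds for $D_n'$, whatever $\mu$ is.

Put
$$R_n=\sum_{y=1}^M\sum_{K\in\tau_n}|\nu_n^y(K)-\nu^y(K)|.$$
Under (b), the inner sum is at most $2D_n(|\tau_n|)+2D_n'(|\tau_n|)$. Under (b°), it is at most $2D_n'(|\tau_n|)$. Since $|\tau_n|=o(n)$, in both cases $R_n\to0$ almost surely.

Now $|\mu_n([\tau_n])-\mu([\tau_n])|\le R_n$, so by (a) both measures of $[\tau_n]$ tend to one. Finally, the triangle inequality gives
$$\Gamma_n\le R_n+\mu([\tau_n]^c)+\mu_n([\tau_n]^c)\to0.\qquad\square$$

This argument is pathwise, on an event of probability one that does not depend on the subdivisions. It therefore remains valid along subsequences, as do the proofs in the next two sections.

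## 4 Density Estimation

Suppose that $\mu$ has a density $f$. On each cell $A\in\pi_n$ with $0<\lambda(A)<\infty$, define the histogram estimate and its population counterpart by
$$f_n=\frac{\mu_n(A)}{\lambda(A)},\qquad \bar f_n=\frac{\mu(A)}{\lambda(A)}.$$
Set both equal to zero on the other cells. The following result extends Theorem 1 of Lugosi and Nobel (1996). It has the same shrinking-cell condition and makes no assumption on $f$.

**Theorem 1** *Let $\mu$ have a density $f$, and let the partitioning scheme satisfy (a) and (b). Then*
$$\int|f_n-f|-\int|\bar f_n-f|\to0\quad\text{with probability one.}\tag{8}$$
*Suppose in addition that*

**(c)** *$\mu\{x:\operatorname{diam}(\pi_n[x])>\gamma\}\to0$ with probability one, for every $\gamma>0$.*

*Then $\int|f_n-f|\to0$ with probability one.*

*In particular, if the cells of $\pi_n$ are convex, then $|\pi_n|/n\to0$ almost surely and (c) are enough for strong $L_1$-consistency.*

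**Proof:** We have $\int|f_n-\bar f_n|\le\Gamma_n$, so (8) follows from Lemma 2.

It remains to show that (c) implies $\int|\bar f_n-f|\to0$, which is a standard approximation argument. Fix $\epsilon>0$ and a continuous function $g$ with compact support $S$ such that $\int|f-g|<\epsilon$. Let $\omega$ be its modulus of continuity, and define $\bar g_n$ by averaging $g$ over cells, as for $\bar f_n$. For $\gamma\in(0,1)$, let $G_n$ be the union of the cells of diameter greater than $\gamma$.

Averaging does not increase the $L_1$ norm on any cell. Hence $\int_{G_n}|f-\bar f_n|\le2\mu(G_n)$, and
$$\int_{G_n^c}|f-\bar f_n|\le2\epsilon+\int_{G_n^c}|g-\bar g_n|\le2\epsilon+\omega(\gamma)\lambda(S+B).$$
Let $n\to\infty$, then $\gamma\downarrow0$, and then $\epsilon\downarrow0$. □

**Remark:** The order $o(n)$ cannot be enlarged, even for fixed partitions. Let $f$ be uniform on $Q$ and fix $\kappa\in(0,1]$. Divide $Q$ into $\lfloor(\kappa n)^{1/d}\rfloor^d$ congruent cubes and its complement into $2d$ convex cells. Condition (c) holds, but (6) shows that $\mathbb E\int|f_n-f|\ge c\sqrt\kappa$ for large $n$.

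**Remark:** Subdivisions also remove the growth condition for many nonconvex cells. Suppose that for each $\eta>0$ there is a number $q(\eta)$ such that every bounded cell contains at most $q(\eta)$ disjoint convex Borel sets filling a fraction $1-\eta$ of its volume. Affine images of a fixed bounded Jordan measurable set have this property. Then $|\pi_n|=o(n)$ and (c) imply (a) and (b). Indeed, use these convex sets in all cells of diameter at most one that meet $RB$. The volume left uncovered in those cells is at most $\eta\lambda((R+1)B)$. Now let $R\to\infty$ slowly with $n$, taking $\eta=R^{-d-1}$, and use the absolute continuity of $\mu$.

## 5 Classification

The risk of a decision rule $g$ is $L(g)=\mathbb P\{g(X)\ne Y\}$, evaluated conditionally on the training data when $g$ depends on them. Let $g^*$ be a Bayes rule and $L^*=L(g^*)$. The histogram rule $g_n$ assigns to each cell $A\in\pi_n$ a label $y$ that maximizes $\nu_n^y(A)$, with ties resolved arbitrarily. The partition may depend on the labels.

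**Theorem 2** *Let $\mu$ be piecewise absolutely continuous. Suppose that the partitioning scheme satisfies (a), (b) and the following condition.*

**(c′)** *For every $\gamma>0$ and $\delta\in(0,1)$, with probability one,*
$$\inf_{S:\,\mu(S)\ge1-\delta}\mu\{x:\operatorname{diam}(\pi_n[x]\cap S)>\gamma\}\to0.$$

*Then $L(g_n)\to L^*$ with probability one. In particular, this holds for every scheme with $o(n)$ convex cells that satisfies (c′).*

*If (b) is replaced by (b°), the conclusion holds for arbitrary $\mu$.*

Condition (c′) is the shrinking-cell condition of Theorem 2 of Lugosi and Nobel (1996), and it is implied by (c). Their theorem is contained in the last assertion.

**Proof:** Let $\hat L_n$ denote the training error. If $g$ is constant on the cells of $\pi_n$, then
$$L(g)=1-\sum_{A\in\pi_n}\nu^{g(A)}(A),\qquad\hat L_n(g)=1-\sum_{A\in\pi_n}\nu_n^{g(A)}(A),$$
and so
$$|L(g)-\hat L_n(g)|\le\Gamma_n.\tag{9}$$
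The rule $g_n$ minimizes $\hat L_n$ among these rules. Hence $L(g_n)\le L(g)+2\Gamma_n$ for each of them, and $\Gamma_n\to0$ almost surely by Lemma 2.

Fix $\delta\in(0,1)$. Choose compact sets $G_y\subseteq\{g^*=y\}$ of total $\mu$-measure at least $1-\delta$. Choose $\gamma>0$ smaller than the distance between any two of them. By (c′), almost surely, for all large $n$ there is a set $S_n$ with
$$\mu(S_n)\ge1-\delta,\qquad\mu\{x:\operatorname{diam}(\pi_n[x]\cap S_n)>\gamma\}\le\delta.$$
If $\operatorname{diam}(A\cap S_n)\le\gamma$, then $A\cap S_n$ meets at most one $G_y$. Give $A$ that label if there is one, and label all other cells arbitrarily. The resulting rule agrees with $g^*$ outside a set of measure at most $3\delta$. Thus $\limsup_nL(g_n)\le L^*+3\delta$ almost surely, and $\delta$ was arbitrary. □

## 6 Applications

### 6.1 Comparison with earlier conditions

Let $N_n(x)=n\mu_n(\pi_n[x])$ be the number of observations in the cell of $x$. Theorem 6.1 of Devroye, Györfi and Lugosi (1996) gives weak consistency of $g_n$ when $N_n(X)\to\infty$ and $\operatorname{diam}(\pi_n[X])\to0$ in probability, provided that the partition does not use the labels. For convex cells and piecewise absolutely continuous $\mu$, this proviso can be dropped. The same two conditions also suffice for density estimation.

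**Theorem 3** *Let the cells of $\pi_n$ be convex. Suppose that $\mu\{x:N_n(x)\le t\}\to0$ with probability one, for every $t$.*

*(i) If $\mu$ has a density and (c) holds, then $\int|f_n-f|\to0$ with probability one.*

*(ii) If $\mu$ is piecewise absolutely continuous and (c′) holds, then $L(g_n)\to L^*$ with probability one.*

*If the conditions on counts and diameters are replaced by $N_n(X)\to\infty$ and $\operatorname{diam}(\pi_n[X])\to0$ in probability, both conclusions hold in probability.*

**Proof:** On almost every sample path, choose $t_n\to\infty$ so slowly that $\mu\{N_n\le t_n\}\to0$. Let $\tau_n$ consist of the cells with more than $t_n$ observations. Then $|\tau_n|\le n/t_n$ and $\mu([\tau_n])\to1$. So (a) and (b) hold, and Theorems 1 and 2 apply.

Under the hypotheses in probability, $\mu\{N_n\le t\}$ and $\mu\{x:\operatorname{diam}(\pi_n[x])>\gamma\}$ tend to zero in mean. Every subsequence thus has a further subsequence along which they tend to zero almost surely, for all integers $t$ and rational $\gamma>0$. Apply the first part along that subsequence. □

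A *hyperplane tree* is a partition obtained from $\mathbb R^d$ by repeatedly cutting one cell in two with a half-space. Its cells, or leaves, are convex. For trees with at least $k_n$ observations in each leaf, Breiman *et al.* (1984) and Theorem 3 of Lugosi and Nobel (1996) require $k_n/\log n\to\infty$. Theorem 3 above reduces this to $k_n\to\infty$ for piecewise absolutely continuous $\mu$.

### 6.2 Trees of minimum training error

When the tree is chosen to minimize the training error, no shrinking-cell condition is needed.

**Theorem 4** *Let $g_n$ minimize $\hat L_n$ among all rules that are constant on the leaves of some hyperplane tree with at most $k_n$ leaves. If $\mu$ is piecewise absolutely continuous, $k_n\to\infty$ and $k_n/n\to0$, then $L(g_n)\to L^*$ with probability one.*

**Proof:** Lemma 2 applies to the selected tree $\pi_n$, with $\tau_n=\pi_n$. For any fixed tree rule $g$ and all large $n$, (9) gives
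$$L(g_n)\le\hat L_n(g_n)+\Gamma_n\le\hat L_n(g)+\Gamma_n.$$
The right side tends to $L(g)$ almost surely. Given $\delta>0$, take $G_y$ and $\gamma$ as in the proof of Theorem 2. A finite hyperplane tree divides a cube containing all the $G_y$ into cells of diameter at most $\gamma$. It supports a rule $g$ with $L(g)\le L^*+\delta$. □

This scheme can lie outside the scope of (7). To see this we use Theorem 1 of Csikós, Mustafa and Kupavskii (2019).

**Lemma C** *For $d\ge4$ and all sufficiently large $k$, there is a set of at least $ck\log k$ points in $\mathbb R^d$, every subset of which is cut out by an intersection of at most $k$ half-spaces.*

Let $d\ge4$, $M=2$, and $Cn/\log n\le k_n=o(n)$ with $C$ large. By Lemma C, for large $n$ there are $n$ points on which every labeling is fitted exactly by a tree with at most $k_n$ leaves. One induced partition fits at most $2^{k_n}$ labelings. The scheme of Theorem 4 therefore has $\Delta_n^*(\mathcal A_n)\ge2^{n-k_n}$. It is consistent although its growth function is exponential.

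### 6.3 Partitions obtained by clustering

Condition (a) may be checked with the empirical measure. This leads to a criterion whose asymptotic hypotheses involve only quantities computed from the sample.

**Theorem 5** *Let the cells of $\pi_n$ be convex, and let $q_n:\mathbb R^d\to\mathbb R^d$ be a data-dependent map that is constant on each cell. Suppose that, with probability one, the number of cells containing an observation is $o(n)$ and*
$$\rho_n=\frac1n\sum_{i=1}^n\min\{1,|X_i-q_n(X_i)|\}\to0.$$
*Then $f_n$ is strongly $L_1$-consistent if $\mu$ has a density, and $g_n$ is strongly risk consistent if $\mu$ is piecewise absolutely continuous.*

That small distortion forces convex cells to shrink is an observation of Nobel (1997). The proof includes the version needed here.

**Proof:** Put $\eta_n=\sqrt{\rho_n}+1/n$, and take $n$ so large that $\eta_n<1/2$. For $A\in\pi_n$, let $H_A$ be the convex hull of those $X_i\in A$ with $|X_i-q_n(X_i)|\le\eta_n$. Then $H_A\subseteq A$ and $\operatorname{diam}(H_A)\le2\eta_n$.

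The nonempty sets $H_A$ form a subdivision $\tau_n$ with $o(n)$ members. By Markov's inequality, $\mu_n([\tau_n])\ge1-\sqrt{\rho_n}$. So (a) and (b) hold, and Lemma 2 gives $\mu([\tau_n])\to1$. Taking $S=[\tau_n]$ verifies (c′), and Theorem 2 gives the assertion about $g_n$.

Now let $\mu$ have a density. We verify (c). Fix $\gamma>0$ and $R>1$, and consider a cell $A$ with $\operatorname{diam}(A)>\gamma$ and $\emptyset\ne H_A\subseteq RB$. Choose $x\in H_A$. By convexity there is $z\in A$ with $|z-x|=\gamma/2$. The sets
$$(1-t)H_A+tz,\qquad0\le t\le\tfrac12,$$
lie in $A\cap(R+\gamma)B$ and have volume at least $2^{-d}\lambda(H_A)$. Each lies within distance $2\eta_n$ of the point $x+t(z-x)$. Those for which $t$ is a multiple of $10\eta_n/\gamma$ are therefore disjoint, and there are at least $\gamma/(20\eta_n)$ of them. Hence
$$\lambda(H_A)\le\frac{20\cdot2^d\eta_n}{\gamma}\,\lambda\big(A\cap(R+\gamma)B\big).$$
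Summing over these cells shows that the union of their sets $H_A$ has volume tending to zero. By absolute continuity, its $\mu$-measure also tends to zero.

Any $H_A$ not contained in $RB$ is disjoint from $(R-1)B$. Since $\mu([\tau_n])\to1$, it follows that
$$\limsup_n\mu\{x:\operatorname{diam}(\pi_n[x])>\gamma\}\le\mu\{x:|x|>R-1\}.$$
Let $R\to\infty$ and apply Theorem 1. □

**Theorem 6** *Let $\mu$ have a density and a finite second moment. Let $\pi_n$ be the Voronoi partition of $k_n$ centers that minimize the empirical mean squared distance to the nearest center, with ties assigned to the center of least index. If $k_n\to\infty$ and $k_n/n\to0$, then $\int|f_n-f|\to0$ with probability one.*

**Proof:** The cells are convex. For each $\epsilon>0$ there is a finite set of centers whose expected squared distance to $X$ is less than $\epsilon$. Optimality and the strong law then show that the empirical mean squared distance for the chosen centers tends to zero almost surely. Apply Theorem 5, with $q_n$ the nearest-center map. □

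**Remark:** The proof of Theorem 7 of Lugosi and Nobel (1996) uses bounded support and $k_n^2\log n/n\to0$. The bounds on the number of Voronoi partitions in Inaba, Katoh and Imai (1994) and Anthony (2026) relax the latter condition to $k_n\log n/n\to0$. Theorem 6 removes the remaining logarithm.

### 6.4 A singular distribution

Hyperplane trees with $o(n/\log n)$ leaves satisfy (7), so under (c′) they give consistent classifiers for every distribution. The last result shows that, for $d\ge4$, this order cannot be improved without an assumption on $\mu$. In particular, the distributional hypothesis in Theorem 2 cannot be omitted.

**Theorem 7** *Let $d\ge4$ and $M=2$. There are a distribution of $(X,Y)$ and a scheme of hyperplane trees with $O(n/\log n)$ leaves such that (c′) holds and*
$$\limsup_{n\to\infty}\mathbb EL(g_n)\ge L^*+\frac1{9e}.$$

**Proof:** Put $n_0=1$. Given $n_{j-1}$, choose a large $k_j\ge n_{j-1}$ and a set $P_j$ as in Lemma C with $|P_j|=\lceil ck_j\log k_j\rceil\ge2$. Put $n_j=n_{j-1}|P_j|$. Since $n_j\le Ck_j^3$,
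$$n_{j-1}(k_j+1)\le Cn_j/\log n_j.\tag{10}$$

After a similarity, $P_j$ lies in $B$ and its points have distinct first coordinates. For each subset of $P_j$, fix at most $k_j$ half-spaces that cut it out and whose boundaries avoid $P_j$. Choose $\epsilon_j\in(0,\frac12)$ so that the balls $x+\epsilon_jB$, $x\in P_j$, avoid all these boundaries and have disjoint projections on the first axis.

Let $r_1=1$ and $r_{j+1}=r_j\epsilon_j/2$. Define $X=\sum_{j\ge1}r_j\zeta_j$, where the $\zeta_j$ are independent and uniform on $P_j$. Let $Y$ be independent of $X$, with $\mathbb P\{Y=2\}=1/3$. Call the $n_j$ sets
$$\sum_{i\le j}r_ix_i+r_j\epsilon_jB,\qquad x_i\in P_i,$$
the *balls of level $j$*. The levels are nested, and the balls of one level have disjoint projections on the first axis. Each ball of level $j$ has probability $1/n_j$.

For $n<n_2$ use the trivial partition. For $j\ge2$ and $n_j\le n<n_{j+1}$, cut $\mathbb R^d$ into $n_{j-1}$ slabs, each containing one ball of level $j-1$. When $n=n_j$, refine the slabs as follows. Call a ball of level $j$ *misleading* if it contains exactly one observation and that observation has label 2. The level-$j$ balls in a slab form a scaled and translated copy of $P_j+\epsilon_jB$. So at most $k_j$ successive cuts produce a leaf that contains the misleading balls of that slab and avoids its other level-$j$ balls.

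By (10), the trees have $O(n/\log n)$ leaves. Each leaf meets the support of $\mu$ inside a single ball of level $j-1$, so (c′) holds.

For $n=n_j$, the rule $g_n$ equals 2 on every misleading ball. A given ball is misleading with probability $\frac13(1-1/n)^{n-1}\ge1/(3e)$. Since $L(g_n)-L^*=\frac13\mu\{g_n=2\}$, the result follows. □

We do not settle here whether the assumption on $\mu$ in Theorem 2 can be dropped for convex partitions in dimensions two and three.
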